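# Learning one failure at a time: Bayesian age replacement with a vanishing optimality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian age replacement with a newsboy (proportional hazards) lifetime distribution, and ask whether the decision maker can influence what she will know at the next failure. She cannot. Hence, for every prior, a policy that looks ahead only to the next failure minimizes the expected regret up to every later failure. For smooth, strictly increasing hazard rates, under a growth condition on the hazard or a support condition on the prior, its total regret over $N$ components exceeds the Bayes optimum by $o(1)$. Under an additional moment condition, the same holds for its total discounted cost as the discount rate vanishes. For Weibull lifetimes with known shape above one and a gamma prior, the policy is given by one scalar equation and is the only horizon-independent policy with a vanishing gap. If the prior shape is at least one, this gap is $(\kappa+o(1))/N$ for an explicit constant $\kappa$.

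*Keywords:* age replacement, Bayesian learning, censoring, newsboy distributions, optimality gap

## 1. Introduction

Suppose that the lifetime distribution in the age-replacement model of Barlow and Hunter (1960) has an unknown parameter. A replacement threshold then serves two purposes: it balances preventive against corrective costs, and it determines where the observation is censored. Fox (1967) formulated the resulting Bayesian dynamic program for Weibull lifetimes with a gamma prior. Drent, Kapodistria and Boxma (2020) extended the model to the newsboy distributions of Braden and Freimer (1991). Finding the dynamic program intractable, they turned to the consistency of a myopic policy. Other heuristics are studied by Glazebrook et al. (1992) and Dayanik and Gürler (2002).

Asymptotic guarantees in this area usually compare the long-run decision or cost rate with that of a decision maker who knows the parameter. Examples range from Bather (1977) and Frees and Ruppert (1985) to the work of Moradi et al. (2026) on condition-based maintenance. Such guarantees are unaffected by any finite number of poor decisions, so they do not say how to act while data are scarce. The inventory literature makes the finer comparison with the Bayes-optimal policy. For the censored newsvendor, Besbes et al. (2022) bound the optimality gap of the myopic policy and find it small in many instances. Chuang and Kim (2023) show that it can be arbitrarily large, and characterize the form of the optimal correction. In neither literature do we know of an explicit policy whose *total* gap is proved to vanish as the horizon grows.

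We obtain such a policy by asking how much of the learning is actually under the decision maker's control. For a newsboy distribution, the thresholds determine when the next failure occurs and how many components are used before it. They have no effect on the posterior at that failure. This is a form of the classical total-time-on-test property (Epstein and Sobel 1953), but its consequence for the dynamic program appears to have been overlooked.

Related ideas occur elsewhere. In Robbins and Siegmund (1974), the sampling rule only changes the clock of a likelihood process. In undiscounted continuous-time experimentation, Bolton and Harris (2000) and Keller and Rady (2020) eliminate the value function by dividing regret by the intensity of learning. A related ratio underlies information-directed sampling (Russo and Van Roy 2018). The argument of Keller and Rady uses continuous time and a free signal that keeps total regret finite. Our decisions are discrete and total regret typically diverges, so we must show that two diverging quantities differ by $o(1)$.

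Our contributions are as follows. First, for every prior, we solve the problem exactly when the horizon is counted in failures (Theorem 1). Second, under Assumption 1 below, we determine the limiting optimality gap of *every* policy for a long sequence of components and, under a moment condition, for slowly discounted costs. This gap is zero for our policy (Theorem 2). Third, for Weibull lifetimes with a gamma prior, we give the policy explicitly (Theorem 3) and, for prior shape at least one, the exact asymptotics of its gap (Theorem 4). A prior-free version is minimax up to $O(1/N)$ (Corollary 1).

We formulate the problem in §2 and decompose it at failures in §3. The general optimality result is in §4, Weibull lifetimes are treated in §5, and §6 concludes.

## 2. Problem formulation

Given $\Theta=\theta$, the lifetimes $X_1,X_2,\dots$ are independent with distribution function
$$F(x\mid\theta)=1-e^{-\theta\ell(x)},$$
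and we write $\bar F=1-F$. The known function $\ell$ is continuous, strictly increasing and unbounded, with $\ell(0)=0$. Mean lifetimes are finite. The parameter $\Theta$ has a prior $\mu$ on $(0,\infty)$.

Component $n$ is replaced at age $\tau_n\in[0,\infty]$ at cost $c_p>0$, or at an earlier failure at cost $c_c=c_p+\Delta$, where $\Delta>0$. The decision maker observes $D_n=X_n\wedge\tau_n$ and $I_n=\mathbb 1_{\{X_n\le\tau_n\}}$. The first $n$ observations generate $\mathcal F_n$, and a policy $\pi$ chooses $\tau_n$ to be $\mathcal F_{n-1}$-measurable. Put $T_n=D_1+\dots+D_n$.

We use two criteria. The first is the discounted cost of an infinite sequence of components,
$$V_\alpha(\pi)=\mathbb E\sum_{n\ge1}e^{-\alpha T_n}(c_p+\Delta I_n),\qquad V_\alpha^*=\inf_\pi V_\alpha(\pi).$$

For the second, let $L(\tau,\theta)=\int_0^\tau\bar F(x\mid\theta)\,dx$ and
$$g(\theta)=\inf_{\tau>0}\frac{c_p+\Delta F(\tau\mid\theta)}{L(\tau,\theta)},\qquad r(\tau,\theta)=c_p+\Delta F(\tau\mid\theta)-g(\theta)L(\tau,\theta).\tag{1}$$
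Thus $g(\theta)$ is the optimal long-run cost rate when $\theta$ is known. We have $0\le r\le c_c$ and $r(0,\theta)=c_p$. With $r_n=r(\tau_n,\Theta)$, the *regret* over $N$ components is
$$R_N(\pi)=\mathbb E\sum_{n\le N}r_n,\qquad R_N^*=\inf_\pi R_N(\pi).$$
It is the expected cost in excess of what the same operating time costs at rate $g(\Theta)$. We define $R_\nu(\pi)$ in the same way for a random index $\nu$. The infima $V_\alpha^*$ and $R_N^*$ are taken over all policies, including those tailored to $\alpha$ or $N$.

## 3. Learning from failure to failure

Let $J_n=\sum_{i\le n}I_i$ be the number of failures and $S_n=\sum_{i\le n}\ell(D_i)$ the accumulated exposure. In state $(J_n,S_n)=(j,s)$, the posterior is
$$\mu_{j,s}(d\theta)\propto\theta^je^{-\theta s}\mu(d\theta).$$

**Proposition 1.** *Let $G_1<G_2<\cdots$ be the points of a unit-rate Poisson process independent of $\Theta$. Put $K_0=0$ and $K_j=G_j/\Theta$. All policies can be realized on this probability space so that the state just after the $j$-th failure, if it occurs, is $(j,K_j)$.*

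*Proof.* If component $n$ is installed in state $(j,s)$, give it the lifetime $\ell^{-1}(K_{j+1}-s)$. The past observations have revealed exactly the points $K_i$ in $[0,s]$. Given these observations and $\Theta$, the variable $K_{j+1}-s$ is therefore exponential with rate $\Theta$, and the lifetime has distribution $F(\cdot\mid\Theta)$. By induction, $\Theta$ and the observations have the correct joint law. A failure raises the exposure to $K_{j+1}$. □

We use this construction throughout.

**Remark 1.** This property characterizes proportional hazards. Take a two-point prior on distributions $F_0,F_1$ with positive continuous hazard rates $h_0,h_1$, and use a constant threshold $\tau$ until the first failure. The Kullback–Leibler divergence between the two laws of the data is
$$\frac1{F_0(\tau)}\int_0^\tau\varphi(h_1/h_0)\,dF_0,\qquad\varphi(y)=y-1-\log y,$$
which we assume finite. If the law of the posterior does not depend on $\tau$, neither does this divergence. Then $\varphi(h_1/h_0)$ is constant, and by continuity so is $h_1/h_0$.

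Until the next failure, a policy follows a deterministic *plan* $\mathbf t=(t_1,t_2,\dots)\in[0,\infty]^{\mathbb N}$ of thresholds. The smallest expected regret up to and including that failure is
$$\rho(j,s)=\min_{\mathbf t}\int\sum_{i\ge1}e^{-\theta[\ell(t_1)+\dots+\ell(t_{i-1})]}\,r(t_i,\theta)\,\mu_{j,s}(d\theta).\tag{2}$$
Taking $t_1=\infty$ shows that $\rho\le c_c$.

The space of plans is compact and metrizable. By Fatou's lemma, the unnormalized objective in (2) is lower semicontinuous in $(s,\mathbf t)$. For such problems the minimum is attained by a Borel function of $s$ (Bertsekas and Shreve 1978, Proposition 7.33).

**Definition 1.** A *next-failure policy* $\pi^{nf}$ uses, in each state, the first threshold of a measurably chosen minimizer of (2).

Define the *loss* of a threshold by
$$A(\tau\mid j,s)=\int\big[r(\tau,\theta)+\bar F(\tau\mid\theta)\,\rho(j,s+\ell(\tau))\big]\mu_{j,s}(d\theta)-\rho(j,s),$$
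where the term containing $\bar F$ is zero for $\tau=\infty$. The measure $\bar F(\tau\mid\theta)\mu_{j,s}(d\theta)$ is proportional to $\mu_{j,s+\ell(\tau)}$, so the integral is the best value of a plan starting with $\tau$. Hence $A\ge0$, with equality exactly when $\tau$ starts an optimal plan. Write
$$A_n=A(\tau_n\mid J_{n-1},S_{n-1}),\qquad\rho_j=\rho(j,K_j).$$
The variables $\rho_j$ do not depend on the policy.

**Theorem 1.** *Let $\pi$ be any policy. Let $\nu$ be an almost surely finite stopping time of $(\mathcal F_n)$, possibly enlarged by an independent random variable. Then*
$$R_\nu(\pi)+\mathbb E\rho(J_\nu,S_\nu)=\mathbb E\sum_{j=0}^{J_\nu}\rho_j+\mathbb E\sum_{n\le\nu}A_n.\tag{3}$$
*Moreover, for all $M\ge1$ simultaneously, $\pi^{nf}$ minimizes the expected regret up to and including the $M$-th failure. The minimum is $\sum_{j<M}\mathbb E\rho_j$.*

*Proof.* Put $Y_n=\rho(J_n,S_n)-\sum_{j\le J_n}\rho_j$, so that $Y_0=0$. By Proposition 1,
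$$Y_n-Y_{n-1}=(1-I_n)\,\rho\big(J_{n-1},S_{n-1}+\ell(\tau_n)\big)-\rho(J_{n-1},S_{n-1}).$$
Thus $\mathbb E[r_n+Y_n-Y_{n-1}\mid\mathcal F_{n-1}]=A_n$. Summation gives (3) for $\nu\wedge n$, and monotone and bounded convergence give it for $\nu$.

Now let $\nu$ be the index of the $M$-th failure. On $\{\nu=\infty\}$ the exposure stays below $K_M$, so $\tau_n\to0$ and $r_n\to c_p$. A policy with $\mathbb P(\nu=\infty)>0$ therefore has infinite regret. This does not happen for $\pi^{nf}$, because (3) bounds $R_{\nu\wedge n}(\pi^{nf})$ by $(M+1)c_c$. For every policy with $\nu<\infty$ almost surely, (3) reads $R_\nu(\pi)=\sum_{j<M}\mathbb E\rho_j+\mathbb E\sum_{n\le\nu}A_n$. □

When the horizon is counted in failures, nothing is gained by paying now for better information after the next failure. For other horizons, a policy can also change how many of the terms $\rho_j$ it has to pay. We show next that this is worth nothing in the limit.

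## 4. A policy with a vanishing optimality gap

**Assumption 1.** The function $\ell$ is twice continuously differentiable on $(0,\infty)$ with $\ell''>0$, and one of the following holds.

(a) There are constants $0<a\le b<\infty$ with $a\le x\ell''(x)/\ell'(x)\le b$ for all $x>0$. The prior is arbitrary, and we put $\mathcal I=(0,\infty)$.

(b) The prior is supported on a compact interval $\mathcal I\subset(0,\infty)$, and for each $\theta\in\mathcal I$ the infimum in (1) is attained at a finite threshold.

Case (a) includes Weibull lifetimes with shape above one, and every $\ell$ that is a finite positive combination of powers above one.

Below, $C$ denotes positive constants that may change from line to line. They depend only on $\ell$, the costs and the prior. We write $x\asymp y$ if $y/C\le x\le Cy$.

### 4.1. Regret between successive failures

**Lemma 1.** *Under Assumption 1, the infimum in (1) is attained at a unique finite $\tau^*(\theta)$ for each $\theta\in\mathcal I$. Put $p(\theta)=F(\tau^*(\theta)\mid\theta)$. For all $\theta,\theta'\in\mathcal I$ and $\tau\in[0,\infty]$:*

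*(i) $p(\theta)\ge1/C$ and $\min\{1,\theta\}/C\le g(\theta)\le C\max\{1,\theta\}$;*

*(ii) $r(\tau,\theta)\asymp\min\{1,\log^2(\tau/\tau^*(\theta))\}$ and $|F(\tau\mid\theta)-p(\theta)|\le C\sqrt{r(\tau,\theta)}$;*

*(iii) $r(\tau^*(\theta'),\theta)/F(\tau^*(\theta')\mid\theta)\le C\log^2(\theta'/\theta)\max\{1,\theta'/\theta\}$.*

*Proof.* The derivative of the ratio in (1) has the sign of $H-c_p/\Delta$, where
$$H(\tau,\theta)=\theta\ell'(\tau)L(\tau,\theta)-F(\tau\mid\theta).$$
We have $H(0+,\theta)=0$ and $\partial_\tau H=\theta\ell''L>0$. A finite minimizer is therefore unique, is continuously differentiable in $\theta$, and satisfies $g=\Delta\theta\ell'(\tau^*)$. We claim that it exists and that
$$\theta\ell(\tau)\asymp\theta\tau\ell'(\tau)\asymp\theta\tau^2\ell''(\tau)\asymp1\qquad\text{for }\tau^*/2\le\tau\le2\tau^*.\tag{4}$$

In case (b), this follows from compactness. In case (a), integration gives $(a+1)\ell(x)\le x\ell'(x)\le(b+1)\ell(x)$. With $y=\theta\ell(\tau)$, it follows that $H\le(b+1)y$. For $y\ge1$, it also follows that $\theta\ell(x)\le1$ whenever $x\le\tau y^{-1/(a+1)}$, so that $H\ge y^{a/(a+1)}/e-1$. Hence $\tau^*$ is finite and $\theta\ell(\tau^*)\asymp1$. The growth bounds on $\ell$ then give (4).

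By (4), $p\ge1/C$, $g\asymp1/\tau^*$ and $\ell(\tau^*)\asymp1/\theta$. By convexity, $\ell(x)\le x\ell(1)$ for $x\le1$, and the reverse holds for $x\ge1$. This proves (i).

Next,
$$\partial_\tau r=\Delta\theta\bar F(\tau\mid\theta)\,[\ell'(\tau)-\ell'(\tau^*)].$$
With (4), this proves (ii) on $[\tau^*/2,2\tau^*]$. Outside this interval, monotonicity gives $1/C\le r\le c_c$, so (ii) holds there too.

Finally, at $\tau=\tau^*$, (4) gives $\tau\partial_\tau H\ge1/C$ and
$$|\theta\,\partial_\theta H|=\Big|\theta\ell'(\tau)\int_0^\tau(1-\theta\ell(x))\bar F(x\mid\theta)\,dx-\theta\ell(\tau)\bar F(\tau\mid\theta)\Big|\le C.$$
Thus $\log\tau^*$ is Lipschitz in $\log\theta$. Moreover, (4) at $\theta'$ gives $F(\tau^*(\theta')\mid\theta)\ge\min\{1,\theta/\theta'\}/C$. Now (iii) follows from (ii). □

**Lemma 2.** *Under Assumption 1, for all $j\ge0$, all policies and all $\nu$ as in Theorem 1,*
$$\Big\|\sup_{i\ge j}\rho_i\Big\|_4\le\frac C{j+1},\qquad\mathbb E\rho(J_\nu,S_\nu)\le\frac C{j+1}+c_c\,\mathbb P(J_\nu<j).$$

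*Proof.* Since $\rho\le c_c$, we may assume $j\ge25$. Let $\hat\theta$ be the point of $\mathcal I$ closest to $j/K_j$. Given $\Theta$, the constant plan $\tau^*(\hat\theta)$ has value
$$\xi=\frac{r(\tau^*(\hat\theta),\Theta)}{F(\tau^*(\hat\theta)\mid\Theta)}.$$
By Lemma 1(iii), $\xi\le C(G_j/j-1)^2\max\{1,j/G_j\}^3$. The Cauchy–Schwarz inequality and the moments of the gamma distribution give $\|\xi\|_4\le C/j$.

This plan is available at every time after the $j$-th failure. Hence $\rho_i\le\mathbb E[\xi\mid K_1,\dots,K_i]$ for $i\ge j$, and Doob's inequality gives the first bound. Likewise, $\rho(J_\nu,S_\nu)\le\mathbb E[\xi\mid\mathcal F_\nu]$ on $\{J_\nu\ge j\}$, which gives the second. □

### 4.2. Convergence of the optimality gap

Let $\mathcal A(\pi)=\mathbb E\sum_{n\ge1}A_n\in[0,\infty]$ be the total loss of a policy. By definition, $\mathcal A(\pi^{nf})=0$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\pi$ be any fixed policy.*

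*(i) We have $\lim_{N\to\infty}[R_N(\pi)-R_N^*]=\mathcal A(\pi)$. Moreover, for $N\ge2$,*
$$R_N(\pi^{nf})-R_N^*\le C\sqrt{(\log N)/N}.$$

*(ii) If $\mathbb E[\Theta+\Theta^{-\epsilon}]<\infty$ for some $\epsilon\in(0,1]$, as holds for every gamma prior, then*
$$\lim_{\alpha\downarrow0}\,[V_\alpha(\pi)-V_\alpha^*]=\mathcal A(\pi).$$

*Proof.* Mark the quantities belonging to $\pi^{nf}$ with a prime. For stopping times $\nu$ and $\nu'$, let
$$\mathcal J=\{j:\ J_\nu\wedge J'_{\nu'}<j\le J_\nu\vee J'_{\nu'}\}.$$
Subtracting the two instances of (3) gives, whenever the terms are finite,
$$\Big|R_\nu(\pi)-R_{\nu'}(\pi^{nf})-\mathbb E\sum_{n\le\nu}A_n\Big|\le\mathcal E:=\mathbb E\rho(J_\nu,S_\nu)+\mathbb E\rho(J'_{\nu'},S'_{\nu'})+\mathbb E\sum_{j\in\mathcal J}\rho_j.\tag{5}$$

*Assertion (i).* Take $\nu=\nu'=N$. By (3) and Lemma 2, there is a constant $C_0$ such that every policy satisfies $R_N(\pi)\le C_0\log N+\mathcal A(\pi)$. Call a policy, which may depend on $N$, *competitive* if $R_N(\pi)\le(C_0+1)\log N$. Then $\pi^{nf}$ is competitive, and every noncompetitive policy is worse than $\pi^{nf}$ by at least $\log N$.

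Given $\Theta$, the variables $I_n-F(\tau_n\mid\Theta)$ are martingale differences. By Lemma 1(ii), a competitive policy therefore satisfies
$$\|J_n-np(\Theta)\|_2\le\sqrt n+C\sqrt{nR_n(\pi)}\le C\sqrt{N\log N},\qquad n\le N.\tag{6}$$
Put $j_0=\lfloor\tfrac12N\inf_{\mathcal I}p\rfloor$ and $B=\{J_N\wedge J_N'<j_0\}$. Then $\mathbb P(B)\le C(\log N)/N$. Lemma 2 and Hölder's inequality give
$$\mathcal E\le\frac{C\log N}N+\mathbb P(B)^{3/4}\Big\|\sum_{j\le N}\rho_j\Big\|_4+\|J_N-J_N'\|_2\,\Big\|\sup_{j\ge j_0}\rho_j\Big\|_2\le C\sqrt{\frac{\log N}N}.$$
Thus, uniformly over competitive policies,
$$R_N(\pi)-R_N(\pi^{nf})=\mathbb E\sum_{n\le N}A_n+O\big(\sqrt{(\log N)/N}\big).\tag{7}$$
Since $A_n\ge0$, this proves the bound for $\pi^{nf}$.

A fixed policy with $\mathcal A(\pi)<\infty$ is competitive for large $N$, so (7) gives its limiting gap. If $\mathcal A(\pi)=\infty$, the gap is at least $\min\{\log N,\ \mathbb E\sum_{n\le N}A_n-o(1)\}$, which tends to infinity.

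*Assertion (ii).* Let $\alpha\le1/2$ and $\zeta=\zeta_1/\alpha$, where $\zeta_1$ is an independent standard exponential variable. Put $\nu=\inf\{n:T_n>\zeta\}$, and define $\nu'$ using the same $\zeta$. Then $\nu\uparrow\infty$ as $\alpha\downarrow0$, and
$$V_\alpha(\pi)=\mathbb E\sum_{n<\nu}(c_p+\Delta I_n).$$

*Step 1: A priori bounds.* Write $\bar L=L(\infty,\theta)$. By (1), $c_p\le g\bar L\le c_c$. Since the hazard rate increases, every mean residual lifetime is at most $\bar L$. For the same reason, $\mathbb E[X_1^2\mid\theta]\le2\bar L^2$ and $F(\tau\mid\theta)\le L(\tau,\theta)/\bar L$.

Bounding the overshoot of $\zeta$ by a residual lifetime gives
$$\mathbb E\sum_{n\le\nu}g(\Theta)L(\tau_n,\Theta)\le\mathbb Eg(\Theta)/\alpha+c_c\le C/\alpha.$$
Since $F\le gL/c_p$ and $c_p\le r+gL$, every policy satisfies
$$\mathbb EJ_\nu\le C/\alpha,\qquad\mathbb E\nu\le C\big(R_\nu(\pi)+1/\alpha\big).\tag{8}$$
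Lemma 2 and the Cauchy–Schwarz inequality now give
$$\mathbb E\sum_{j\le J_\nu}\rho_j\le\sum_{j\ge0}\frac C{j+1}\min\{1,(\alpha j)^{-1/2}\}\le C_1\log(1/\alpha).$$
Applying (3) at $\nu\wedge n$ and letting $n\to\infty$ yields $R_\nu(\pi)\le C_1\log(1/\alpha)+\mathcal A(\pi)$. We now call a policy competitive if $R_\nu(\pi)\le(C_1+1)\log(1/\alpha)$. Such a policy has $\mathbb E\nu\le C/\alpha$.

*Step 2: From regret to discounted cost.* If $\mathbb E\nu=\infty$, then both $V_\alpha(\pi)$ and $R_\nu(\pi)$ are infinite. Otherwise $R_\nu(\pi)=\mathbb E\sum_{n\le\nu}(c_p+\Delta I_n-g(\Theta)D_n)$, and so
$$V_\alpha(\pi)=\frac{\mathbb Eg(\Theta)}\alpha+R_\nu(\pi)-\mathbb E\big[c_p+\Delta I_\nu-g(\Theta)(T_\nu-\zeta)\big].\tag{9}$$
By the memorylessness of $\zeta$, the last expectation equals $\mathbb E\Psi_\alpha(\tau_\nu,\Theta)$. Here $\Psi_\alpha(\tau,\theta)$ is the average of
$$\mathbb E\big[c_p+\Delta\mathbb 1_{\{X_1\le\tau\}}-g(\theta)(X_1\wedge\tau-x)\ \big|\ X_1>x,\ \theta\big]$$
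with respect to the density proportional to $e^{-\alpha x}\bar F(x\mid\theta)$ on $(0,\tau)$. This function is continuous in $(\alpha,\tau)\in[0,\infty)\times(0,\infty)$, and $|\Psi_\alpha|\le c_c$. In particular, a noncompetitive policy costs at least $\log(1/\alpha)-2c_c$ more than $\pi^{nf}$.

Given $\Theta$, $\mathcal F_{n-1}$ and $\nu\ge n$, the probability that $\nu=n$ is at most $\alpha\bar L\le\alpha c_c/g(\Theta)$. Therefore
$$\mathbb E[g(\Theta)r_\nu]\le\alpha c_cR_\nu(\pi).$$
Along any family of competitive policies the right side tends to zero. By Lemma 1(ii), $\tau_\nu\to\tau^*(\Theta)$ in probability. Hence the last expectation in (9) tends to $\mathbb E\Psi_0(\tau^*(\Theta),\Theta)$, uniformly over competitive policies.

*Step 3: The error $\mathcal E$ vanishes.* Let
$$\lambda(\theta)=\frac{p(\theta)}{L(\tau^*(\theta),\theta)}=\frac{g\,p}{c_p+\Delta p}\asymp g(\theta),$$
and note that $\lambda\bar L\le1$. Given $\Theta$ and the past, $I_n-\lambda D_n$ has bounded second moment. Its mean is
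$$F-\lambda L=(F-p)-\frac\lambda g\big[\Delta(F-p)-r_n\big]=O(\sqrt{r_n}).$$
Also, $\mathbb E[\lambda(\Theta)(T_\nu-\zeta)]\le1$. Splitting the stopped sum into a martingale and its drift gives, for a competitive policy,
$$\mathbb E|J_\nu-\lambda(\Theta)\zeta|\le1+C\sqrt{\mathbb E\nu}+C\sqrt{\mathbb E\nu\cdot R_\nu(\pi)}\le C\sqrt{\alpha^{-1}\log(1/\alpha)}.$$

Put $h=\alpha^{-3/4}$. Then $\mathbb P(|J_\nu-\lambda\zeta|>h)\le C\alpha^{1/5}$, and the same holds for $J'_{\nu'}$. Given $\Theta$, the density of $\lambda\zeta$ is at most $\alpha/\lambda$. By Lemma 1(i) and the moment condition,
$$\sup_y\mathbb P(|\lambda\zeta-y|\le h)\le\mathbb E\min\{1,2\alpha^{1/4}/\lambda\}\le C\alpha^{\epsilon/4}.$$
Hence $\mathbb P(J_\nu\wedge J'_{\nu'}<h)$ and $\sup_j\mathbb P(j\in\mathcal J)$ are both at most $C\alpha^{\epsilon/5}$. By Lemma 2, the first two terms of $\mathcal E$ tend to zero. By Lemma 2 and (8), the third is at most
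$$\sum_{j\ge1}\frac Cj\min\Big\{\alpha^{\epsilon/5},\frac1{\alpha j}\Big\}^{1/2}\le C\alpha^{\epsilon/10}\log(1/\alpha)\to0.$$

Combining (5) and (9) gives, uniformly over competitive policies,
$$V_\alpha(\pi)-V_\alpha(\pi^{nf})=\mathbb E\sum_{n\le\nu}A_n+o(1).\tag{10}$$
We conclude exactly as from (7). □

The cost $V_\alpha^*$ grows like $1/\alpha$, and the next-failure policy matches it up to $o(1)$ without using $\alpha$. It is thus nearly optimal in the sense of Blackwell (1962). Theorem 2 also prices every other decision: in the limit, choosing $\tau$ in state $(j,s)$ costs exactly $A(\tau\mid j,s)$, including all its effects on later learning.

## 5. Weibull lifetimes

Throughout this section, $\ell(x)=x^\beta$ with $\beta>1$, and $\eta=1-1/\beta$. The prior is gamma with shape $m_0$ and rate $k_0$. The posterior is then gamma with parameters $m_n=m_0+J_n$ and $k_n=k_0+S_n$.

The quantity $z=\theta\tau^*(\theta)^\beta$ does not depend on $\theta$. It is the unique root of
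$$\int_0^z\big[(z/y)^\eta-1\big]e^{-y}\,dy=c_p/\Delta,$$
and $p(\theta)=p:=1-e^{-z}$. Moreover, $r(\tau,\theta)=f(\theta\tau^\beta)$, where
$$f(0)=c_p,\qquad f'(y)=\Delta e^{-y}\big[1-(z/y)^\eta\big].$$

### 5.1. An explicit policy

We use the scale reduction familiar from inventory theory (Azoury 1985, Lariviere and Porteus 1999). In state $(m,k)$, describe a threshold by
$$w=\frac{\tau^\beta}{k+\tau^\beta}\in[0,1],$$
or equivalently by its predictive failure probability $q=1-(1-w)^m$. Put $u=w/(1-w)$, and let $G_m$ be gamma distributed with shape $m$ and rate one. The posterior expected regret of the threshold is $f_m(q):=\mathbb Ef(uG_m)$, which does not depend on $k$. Differentiating in $u$ and dividing by $dq/du=m(1+u)^{-m-1}$ gives
$$f_m'(q)=\Delta(1-\gamma_mw^{-\eta}),\qquad\gamma_m=z^\eta\,\frac{\Gamma(m+1-\eta)}{\Gamma(m+1)}.\tag{11}$$
Thus $f_m$ is strictly convex on $[0,1]$. The *myopic* threshold, which minimizes $f_m$, has $w=\min\{1,\gamma_m^{1/\eta}\}$.

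**Theorem 3.** *(i) The next-failure policy is unique. In state $(m,k)$ it uses*
$$\tau^{nf}(m,k)=\Big(\frac{k\,w_m}{1-w_m}\Big)^{1/\beta},\tag{12}$$
*where $w_m$ is the unique root in $(0,1)$ of*
$$\gamma_m\int_0^w(t^{-\eta}-w^{-\eta})\,m(1-t)^{m-1}dt=c_p/\Delta.\tag{13}$$
*If there is no such root, then $w_m=1$ and the component is run to failure. Every fixed policy that deviates from (12) with positive probability has a strictly positive limiting gap under both criteria.*

*(ii) In state $(m,k)$, the regret-optimal threshold with $n$ components left is nondecreasing in $n$ and converges to (12). If $V_\alpha(\pi_\alpha)-V_\alpha^*\to0$ as $\alpha\downarrow0$, then the first threshold of $\pi_\alpha$ converges to $\tau^{nf}(m_0,k_0)$.*

*Proof.* (i) By (11), $qf_m'(q)-f_m(q)$ equals $\Delta$ times the difference between the two sides of (13). It increases strictly from $-c_p$. Hence $f_m(q)/q$ has a unique minimizer $q_m\in(0,1]$, corresponding to $w_m$. Call the minimum $\bar\rho_m$.

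The shape $m$ does not change between failures. A plan with successive conditional failure probabilities $q^{(1)},q^{(2)},\dots$ therefore has value
$$\sum_if_m(q^{(i)})\prod_{l<i}(1-q^{(l)})\ \ge\ \bar\rho_m\Big[1-\prod_l(1-q^{(l)})\Big].$$
If the infinite product is positive, then $q^{(i)}\to0$ and the value is infinite. Otherwise the value is at least $\bar\rho_m$, and the constant choice $q_m$ attains this bound. Thus $\rho=\bar\rho_m$, and the loss is
$$\bar A_m(q)=f_m(q)-\bar\rho_mq.$$
It vanishes only at $q_m$. The last assertion of (i) follows from Theorem 2.

(ii) Let $v_n(m)$ be the optimal regret with $n$ components left, and put
$$d_n(m)=v_n(m)-v_n(m+1),\qquad\Phi_m(d)=\min_{0\le q\le1}\{f_m(q)-qd\}.$$
The optimality equation is $v_{n+1}(m)=v_n(m)+\Phi_m(d_n(m))$. Hence
$$d_{n+1}(m)=d_n(m)+\Phi_m(d_n(m))-\Phi_{m+1}(d_n(m+1)).$$
The slopes of $\Phi_m$ lie in $[-1,0]$, so the right side is nondecreasing in both $d_n(m)$ and $d_n(m+1)$.

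The variable $G_m$ is distributed as $G_{m+1}$ times an independent beta variable. Therefore $\min f_m\ge\min f_{m+1}$, that is, $d_1\ge0=d_0$. By induction, $d_n(m)$ is nondecreasing in $n$, and so is the minimizer in $\Phi_m(d_n(m))$.

Finally, apply (7) and (10) with the given state as prior. In both cases the loss $\bar A_m$ of the first decision tends to zero, which forces $q\to q_m$. □

The policy minimizes expected regret per expected failure. Assertion (ii) parallels the "stock more" result of Ding et al. (2002). It also proves, for the regret criterion and Weibull lifetimes, the ordering of myopic and optimal thresholds that Drent et al. (2020) conjectured for their discounted criterion.

### 5.2. Exact rate of convergence

**Theorem 4.** *If $m_0\ge1$, then*
$$\lim_{N\to\infty}N\big[R_N(\pi^{nf})-R_N^*\big]=\kappa:=\frac{\Delta\,\eta\,z^3e^z}{8(e^z-1)^4}.$$

*Proof.* Throughout, $m$ ranges over $m_0,m_0+1,\dots$.

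*Step 1: Local estimates.* By (11),
$$f_m''(q)=\Delta\eta\,(m^\eta\gamma_m)\,(mw)^{-\eta-1}(1-w)^{1-m},\qquad m^\eta\gamma_m=z^\eta+O(1/m).$$
Since $(1-w)^{1-m}\ge e^{mw-1}$, we have $f_m''\ge1/C$. As $m\to\infty$ and $q\to p$, we have $mw\to z$ and
$$f_m''(q)\to\sigma:=\Delta\eta e^z/z.$$

Because $f(y)\le C(y-z)^2$, the choice $u=z/m$ shows that $\bar\rho_m=O(1/m)$. For large $m$ the minimizer $q_m$ of $\bar A_m$ is therefore interior, and $f_m'(q_m)=\bar\rho_m$ gives $mw_m=z+O(1/m)$. In particular, $q_m\to p$. The central limit theorem for $G_m$, with uniform integrability supplied by the quadratic bound on $f$, gives $mf_m(q_m)\to z^2f''(z)/2$. Hence
$$m\bar\rho_m\to c:=\frac{\Delta\eta z}{2(e^z-1)}.$$

Define $\chi_m(x)=\max_q\{(q_m-q)x-\bar A_m(q)\}$. Since $\bar A_m(q)\ge(q-q_m)^2/C$, the maximizer is within $C|x|$ of $q_m$. Consequently,
$$0\le\chi_m(x)\le Cx^2,\qquad\frac{\chi_m(x)}{x^2}\to\frac1{2\sigma}\quad\text{as }m\to\infty,\ x\to0.\tag{14}$$

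*Step 2: The regret of the next-failure policy.* Let $U_n(m)$ be its regret over $n$ components, starting from shape $m$. Put
$$x_n(m)=\bar\rho_m+U_n(m+1)-U_n(m).$$
Conditioning on the first component gives $U_{n+1}(m)-U_n(m)=q_mx_n(m)$. The left side is the expected regret of component $n+1$, so
$$q_mx_n(m)=\mathbb E\big[q_{m_n}\bar\rho_{m_n}\big],$$
where $(m_n)$ starts at $m$ and evolves under $\pi^{nf}$.

If $Z$ is binomial with parameters $n$ and $q$, then
$$\frac1{m+nq}\le\mathbb E\frac1{m+Z}=\int_0^1t^{m-1}(1-q+qt)^n\,dt\le\min\Big\{1,\frac1{m-1+nq}\Big\}.$$
The count $m_n-m$ lies stochastically between two such variables, with success probabilities $\inf_{i\ge0}q_{m+i}$ and $\sup_{i\ge0}q_{m+i}$. Step 1 therefore gives
$$x_n(m)\asymp\frac1{m+n},\qquad(m+np)\,x_n(m)\to c\quad\text{as }m\to\infty,\text{ uniformly in }n.\tag{15}$$

*Step 3: Two-sided comparison.* Let $\pi$ use predictive failure probabilities $Q_1,\dots,Q_N$. Telescoping $U_{N-n}(m_n)$ under $\pi$ gives
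$$R_N(\pi^{nf})-R_N(\pi)=\mathbb E\sum_{n=1}^N\Big[(q_m-Q_n)\,x_{N-n}(m)-\bar A_m(Q_n)\Big]_{m=m_{n-1}}.$$
Let $\hat\pi$ maximize each bracket, and let $\pi^*$ attain $R_N^*$. Define
$$W(\pi)=\mathbb E\sum_{n=1}^N\chi_{m_{n-1}}\big(x_{N-n}(m_{n-1})\big).$$
Then
$$W(\hat\pi)\le R_N(\pi^{nf})-R_N^*\le W(\pi^*).$$
It suffices to show that $NW\to\kappa$ for both policies.

Each of them always minimizes $f_m(q)-qd$ for some $d\ge-C$. For $\hat\pi$ we have $d=\bar\rho_m-x_{N-n}(m)$, and for $\pi^*$ we have $d=d_{N-n}(m)\ge0$. By (11), this forces $mw\ge1/C$, and hence $Q_n\ge1/C$. Binomial tail bounds give
$$\mathbb E\big[(m_{n-1}+N-n)^{-4}\big]\le CN^{-4},\qquad1\le n\le N.$$
By (14) and (15), the variables $Z_{N,n}=N^2\chi_{m_{n-1}}(x_{N-n}(m_{n-1}))$ are therefore bounded in $L^2$.

Both policies are at least as good as $\pi^{nf}$, so (6) applies to them. For $n=\lceil tN\rceil$ with $0<t\le1$, it gives $m_{n-1}/N\to tp$ in probability. By (14) and (15), $Z_{N,n}\to c^2/(2\sigma p^2)=\kappa$ in probability, and thus in mean. Bounded convergence yields
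$$NW=\int_0^1\mathbb EZ_{N,\lceil tN\rceil}\,dt\to\kappa.\qquad\square$$

By (15), the regret itself is of order $\log N$. By Theorem 3(i), every other horizon-independent policy has a gap bounded away from zero. Hence $\kappa/N$ is asymptotically the entire value of knowing the horizon.

The result also has a version without a prior. Write $R_N(\pi\mid\theta)$ for the regret when $\Theta=\theta$.

**Corollary 1.** *Let $\pi^0$ run the first component to failure and then apply (12) with $(m,k)=(J_n,S_n)$. Its regret does not depend on $\theta$, and*
$$R_N(\pi^0\mid\theta)-\inf_\pi\sup_{\theta'>0}R_N(\pi\mid\theta')=\frac{\kappa+o(1)}N.$$

*Proof.* Consider a policy that runs the first component to failure and then chooses $w$, with $k=S_n$, as a function of $(n,J_n)$. The process $(J_n,\theta S_n)_{n\ge1}$ starts from $(1,G_1)$, and its transitions do not depend on $\theta$. It has the law of $(m_n,\Theta k_n)_{n\ge0}$ under the corresponding policy for a gamma prior with $m_0=1$. Hence
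$$R_N(\pi^0\mid\theta)=f(\infty)+U_{N-1}(1),$$
and the minimax regret is at most $f(\infty)+v_{N-1}(1)$. By Theorem 4, it suffices to show that this bound is attained for large $N$.

The minimax regret is at least $v_N(\delta)$ for every prior shape $\delta>0$. Let $\delta\downarrow0$. Dominated convergence in (11) shows that $f_{i+\delta}\to f_i$ uniformly for each integer $i\ge1$. It also shows that $f_\delta$ converges uniformly to an affine function, whose endpoint values are $c_p$ and $f(\infty)$. The optimality equation therefore gives
$$v_n(0+)=\min\{c_p+v_{n-1}(0+),\ f(\infty)+v_{n-1}(1)\}.$$
Thus $y_n=f(\infty)+v_{n-1}(1)-v_n(0+)$ satisfies
$$y_{n+1}=\max\{0,\ y_n+v_n(1)-v_{n-1}(1)-c_p\}.$$
By Theorem 4 and (15), $v_n(1)-v_{n-1}(1)\to0$. Hence $y_n=0$ for all large $n$. □

### 5.3. Illustrative example

Take $c_p=1$, $c_c=4$ and $\beta=3$, the values used by Drent et al. (2020). Then $z\approx0.170$ and $\kappa\approx1.23$. For $m=1$, Equation (13) gives $w_1=(6\gamma_1)^{-3}\approx0.225$. The table lists $\tau/k^{1/3}$ for the myopic threshold of §5.1 and for the next-failure policy.

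| Posterior shape $m$ | 1 | 2 | 3 |
|---|---|---|---|
| Myopic | 0.55 | 0.44 | 0.38 |
| Next-failure | 0.66 | 0.48 | 0.41 |

By Theorem 3, the regret-optimal threshold for every finite horizon lies between the two rows, and moves to the second row as the horizon grows. With an exponential prior, a patient decision maker should set the first threshold about 20% above its myopic value.

## 6. Conclusions

For newsboy lifetimes, the posterior at each failure is beyond the decision maker's control. The learning problem therefore splits into deterministic planning problems, one for each interval between failures. Solving them separately is exactly optimal for a horizon counted in failures. Under the conditions of Theorem 2, it is also optimal up to a vanishing total amount for a long sequence of components and for slowly discounted costs.

Our results do not solve the dynamic program at a fixed discount rate, and we give no convergence rate for the discounted gap. It also remains open whether the rate $1/N$ holds beyond the Weibull–gamma model. Finally, Remark 1 shows that the decomposition fails when the shape of the hazard rate is unknown, so that case requires a different argument.
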